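# On the Role of Cross-Cutting Identities in the Market for (Mis)information

Claude

*Autonomous unpublished manuscript*

**Abstract.** People belong to many groups at once. We ask whether the harm that these identities do to the news adds up. Our setting is the game of Hebbar and Langbort, in which a sender maximizes accuracy subject to being believed by every identity group. We give each agent $d$ binary identities. The source's identities are independent fair coins, its state is a fair coin that may depend on them arbitrarily, and all receivers share the same utility parameters.

Suppose first that in-groups and out-groups carry equal weight. Then, for every $d$, the sender keeps at least a fraction $4\Phi(\sqrt{2\ln 2})-3=0.5219\ldots$ of the advantage over guessing that the worst single identity would leave at unlimited strength. This constant is optimal. Moreover, whenever accuracy is below $2/3$, one identity accounts for the loss exactly. If out-groups weigh more, by a net hostility $h<1$, a total or sufficiently near-total loss is explained by a number of identities that depends only on $h$. We find the optimal number for every such $h$. As a by-product, we obtain the sharp constant in an $L^1$ form of the Friedgut–Kalai–Naor theorem.

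## I. INTRODUCTION

Social Identity Theory [1] holds that people value the standing of their own group against that of others. A society is divided in many ways, however, including by party, faith and region. A long tradition argues that such *cleavages* do less harm when they cut across one another [2], [3].

Hebbar and Langbort [4] showed how one cleavage degrades the news. Their receivers dislike believing bad news about the in-group and good news about the out-group. A sender who must be believed by both groups may therefore have to distort its reports, sometimes until they carry no information.

With $d$ cleavages there are $2^d$ groups, each of which can veto a reporting policy. Can many cleavages together silence a sender whom none could silence alone? For independent, evenly split cleavages and common utility parameters, the answer depends on the net hostility $h$, the amount by which out-group concerns exceed in-group concerns. If $h\le 1/2$, they cannot. Three cleavages can do so once $h>1/2$, five can be needed once $h>2/3$, and so on, with no bound at $h=1$. At $h=0$ we also find the optimal factor in a guarantee against the worst single cleavage.

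The game is one of public Bayesian persuasion [5], [6]. Multiple identities appear in a recent model of online polarization [7], which asks a different question. At $h=0$, very strong identities force the sender to accuse both sides of each cleavage equally often. This is the demographic parity constraint of fair classification [8]. Our dual program is a one-sided, constrained version of the duality between resilience and $L^1$ approximation in [9].

The closest mathematical result is the theorem of Friedgut, Kalai and Naor [10]: a Boolean function near an affine function is near a constant or a signed coordinate. Its refinements in $L^2$ are asymptotically sharp near a coordinate [11] and, most recently, when all correlations with coordinates are small [12]. Our game calls for the $L^1$ distance, and we find the best constant valid for all Boolean functions. We know of no earlier determination of it. As in [10], we use an inequality of König, Schütt and Tomczak-Jaegermann [13]. As in [12], we use the zero-bias form of Stein's method [14]. Our constant equals $1-2\rho^*$, where $\rho^*\approx0.239$ is the Gaussian decoding threshold of Dwork, McSherry and Talwar [15].

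Section II describes the model and Section III reduces the game to a linear program. Section IV treats receivers without net hostility, and Section V treats hostile ones. The longer proofs are in the Appendix.

## II. THE MODEL

The source has a state $X\in\{0,1\}$ and a type $\theta\in\{-1,1\}^d$, with one coordinate per cleavage. In the running example of [4], the source is a politician and $X=1$ means that the politician is corrupt. The sender observes $(X,\theta)$ and publicly *accuses* or *clears* the source. A receiver of type $\bar\theta\in\{-1,1\}^d$ sees only this message and forms an estimate $\hat X$.

**Assumption 2.1.** The state $X$ is uniform on $\{0,1\}$ and the type $\theta$ is uniform on $\{-1,1\}^d$. Their joint law is arbitrary and commonly known.

Thus the cleavages cut across one another, while corruption may be concentrated in any combination of groups.

### A. Receiver Utility

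We add one identity term of the form used in [4] for each cleavage:
$$U^R=\lambda_a\delta_{x=\hat x}+\lambda_s\sum_{j=1}^d u^s_j,\qquad 
u^s_j=\begin{cases}-\Delta_I^j&\hat x=1,\ \theta_j=\bar\theta_j,\\ -\Delta_O^j&\hat x=0,\ \theta_j\ne\bar\theta_j,\\ 0&\text{otherwise.}\end{cases}$$

**Assumption 2.2.** All $2^d$ receiver types are present. They share the parameters $\lambda_a>0$, $\lambda_s\ge0$ and $\Delta_O^j\ge\Delta_I^j\ge0$.

Both assumptions hold throughout, except in Example 4.2. The ordering $\Delta_O\ge\Delta_I$ is the one adopted in [4]. That paper lets the parameters vary with the receiver's type, but has $d=1$ and takes $X$ independent of $\theta$.

Define the *strength* of cleavage $j$ and the *net hostility* by
$$w_j=\frac{\lambda_s(\Delta_O^j+\Delta_I^j)}{2\lambda_a},\qquad h=\frac{\lambda_s}{2\lambda_a}\sum_j(\Delta_O^j-\Delta_I^j).$$

### B. Sender Utility

The sender maximizes $\mathbf P(\hat X=X)$ subject to every type believing both messages. We measure the optimum by the *advantage*
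$$V=2\,\mathbf P(\hat X=X)-1\in[0,1].$$
The quality of information in [4] is $Q=2+2V$. When $V=0$, trusted news is no better than a guess.

## III. THE GAME OVER THE CHANNEL

The sender moves first and commits to a probability $g(X,\theta)$ of clearing the source. We write
$$T=1-2X,\qquad \rho_j=|\mathbf E[T\theta_j]|,\qquad \rho=\max_j\rho_j,\qquad \ell_a=\sum_ja_j\theta_j .$$

### A. Receiver Best Response

In units of $\lambda_a$, a receiver's gain from choosing $\hat x=0$ over $\hat x=1$ is
$$Z_{\bar\theta}=T-h+\sum_jw_j\bar\theta_j\theta_j .$$
As in [4], ties are resolved in favor of belief. A clearance is believed if $\mathbf E[gZ_{\bar\theta}]\ge0$, and an accusation is believed if $\mathbf E[(1-g)Z_{\bar\theta}]\le0$. Since $\mathbf EZ_{\bar\theta}=-h\le0$, the first condition implies the second.

### B. Sender Optimal Strategy

A believed strategy has accuracy $\frac12+\mathbf E[gT]$. Taking the most demanding type $\bar\theta$ gives the following.

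**Lemma 3.1.** $V$ is the maximum of $2\mathbf E[gT]$ over $0\le g\le1$ subject to
$$\mathbf E[g(T-h)]\ge\sum_jw_j\,|\mathbf E[g\theta_j]|.\tag{1}$$

In particular $V=0$ whenever $h>1$, so only $h\le1$ is of interest.

### C. Equilibrium in Restricted Games

To isolate a set $J$ of cleavages, replace each $u_j^s$ with $j\notin J$ by its average over the two values of $\theta_j$. This sets $w_j=0$ outside $J$ and leaves $h$ unchanged. When $h=0$, it is equivalent to deleting those terms. Let $V_J$ be the resulting advantage. By (1), $V\le V_J$.

**Lemma 3.2.** For every $J$,
$$V_J=\min_{\tau,a}\ \frac{2}{1-\tau}\,\mathbf E\,(T-\tau h-\ell_a)_+,\tag{2}$$
where $0\le\tau<1$, $|a_j|\le\tau w_j$, and $a_j=0$ for $j\notin J$. If $h=0$, the objective equals $\mathbf E|T-\ell_a|/(1-\tau)$.

**Corollary 3.3.** Let $h=0$. If $w_j\le1$ then $V_{\{j\}}=1$. Otherwise
$$V_{\{j\}}=\min\Big\{1,\ \frac{(1-\rho_j)w_j}{w_j-1}\Big\}.$$

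Indeed, minimizing over $a_j$ leaves $(1-\rho_j\min\{1,\tau w_j\})/(1-\tau)$, which is smallest at $\tau=0$ or $\tau=1/w_j$. So the worst single cleavage, at unlimited strength, leaves the advantage $1-\rho$.

## IV. ANALYTICAL RESULTS WITHOUT NET HOSTILITY

Let $G$ be standard normal, with density $\phi$ and distribution function $\Phi$, and put $\bar\Phi=1-\Phi$. Set
$$m=\sqrt{2\ln2}=1.17741\ldots,\qquad \beta=\sqrt{2/\pi}=0.79788\ldots,\qquad c=1-4\bar\Phi(m)=0.52193\ldots$$
Note that $4\phi(m)=\beta=\mathbf E|G|$.

**Theorem 4.1.** Let $h=0$. For every number of cleavages and all strengths,
$$V\ge c\,(1-\rho).$$
The constant $c$ cannot be increased.

The bound follows from Lemma 3.2 and part (i) of the next statement.

**Proposition 4.2.** Let $\theta$ be uniform on $\{-1,1\}^d$, let $T$ be any $\pm1$-valued random variable on the same space, and let $\rho=\max_j|\mathbf E[T\theta_j]|$. For every $a\in\mathbb R^d$:

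(i) $\mathbf E|T-\ell_a|\ge c(1-\rho)$;

(ii) if $\rho\le1/2$, then $\mathbf E|T-\ell_a|\ge1/3$.

Optimality is shown by a state that depends slightly on every cleavage.

**Example 4.1.** Let $h=0$, let $d$ be odd, let $T=\operatorname{sign}\sum_j\theta_j$, and fix $w_j=w>0$. As $d\to\infty$ we have $\rho\to0$. In (2), take $a_j=1/(m\sqrt d)$ and $\tau=a_j/w$. The central limit theorem and uniform integrability give
$$\limsup_{d\to\infty} V\le\mathbf E\big||G|/m-1\big|=1-\frac\beta m+\frac{4\phi(m)}m-4\bar\Phi(m)=c.$$
Hence $V\to c$, although every $V_{\{j\}}$ equals $1$ for large $d$.

So cleavages that are individually harmless can together reduce accuracy to about $76.1\%$. As $\rho\to0$, no number or strength of them can do more.

**Corollary 4.3.** For every $F:\{-1,1\}^d\to\{-1,1\}$ and every affine function $A$,
$$\mathbf E|F-A|\ \ge\ c\min_{\chi\in\{\pm1,\pm\theta_1,\dots,\pm\theta_d\}}\mathbf E|F-\chi|,$$
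and $c$ is the best constant valid in all dimensions.

To see this, use the usual homogenization. Take an independent fair sign $\theta_0$ and apply Proposition 4.2 to $T=\theta_0F(\theta)$ and the uniform vector $(\theta_0,\theta_0\theta_1,\dots,\theta_0\theta_d)$. Example 4.1 gives optimality.

When the news is poor, comparison with a single cleavage becomes an equality, even at finite strengths.

**Theorem 4.4.** Let $h=0$. If $V<1/3$, that is, if equilibrium accuracy is below $2/3$, then
$$V=\min_jV_{\{j\}}.$$
The threshold $1/3$ cannot be replaced by any number above $11/24$.

In this regime, removing every cleavage except the decisive one would not improve the news at all. Both theorems need the cleavages to cut across one another.

**Example 4.2.** Let $d\ge3$ be odd, let $\theta$ be uniform on $\{\sum_j\theta_j=\pm1\}$, and let $T=\sum_j\theta_j$. Then $\rho=1/d$, and Lemma 3.1 still applies. Take $h=0$ and $w_j=2$. Constraint (1) gives $\mathbf E[gT]\ge2|\mathbf E[gT]|$, so $V=0$. Yet truthful reporting is believed under any single cleavage.

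## V. THE EFFECT OF HOSTILITY

For $0\le h<1$, let $K(h)$ be the largest odd integer strictly less than $\max\{3,\frac{1+h}{1-h}\}$. Thus $K=1$ on $[0,\frac12]$, $K=3$ on $(\frac12,\frac23]$, $K=5$ on $(\frac23,\frac34]$, and so on.

**Theorem 5.1.** There is an absolute constant $C$ with the following property. Let $0\le h<1$ and $n=1/(1-h)$. If $V<2^{-Cn}$, then some set $J$ of at most $K(h)$ cleavages satisfies
$$V\le V_J\le Cn^2\,V.$$
Moreover, $T$ differs from the sign of a linear form in $(\theta_j)_{j\in J}$ with probability at most $Cn^2V$.

In particular, $V=0$ if and only if $V_J=0$ for some $J$ with $|J|\le K(h)$. This number is optimal for every $h$.

**Example 5.1.** Let $d=K(h)$ and $T=\operatorname{sign}\sum_j\theta_j$. Choose $\tau\in(0,1)$ with $\tau h\ge\frac{d-1}{d+1}$, and let $w_j=w\ge1/\tau$. These parameters arise from $\lambda_s=\lambda_a$, $\Delta_O^j=w+h/d$ and $\Delta_I^j=w-h/d$. For $a_j=\frac2{d+1}$ we have $|T-\ell_a|\le\frac{d-1}{d+1}$ everywhere, so $V=0$ by (2).

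Now suppose $i\notin J$. Clear exactly the sources with $\theta_i=1$ and $\sum_{j\ne i}\theta_j=0$. All of them have $T=1$, and $\mathbf E[g\theta_j]=0$ for $j\ne i$. Hence
$$V_J\ge2^{-(d-1)}\binom{d-1}{(d-1)/2}>0.\tag{3}$$
At $h=1$ the same construction works for every odd $d$, so no bound independent of $d$ exists there.

**Example 5.2.** The threshold on $V$ must be exponentially small in $n$. Let $K=K(h)\ge5$, and let $T$ be the majority of $d=K+2$ cleavages of large strength. Take $a_j=\frac2{K-1}$ and $\tau h=\frac{K-3}{K-1}$, so that $1-\tau\ge4/K^2$. The positive part in (2) is at most $2$, and it vanishes unless $\sum_j\theta_j\le-K$. Thus $V=O(K^32^{-K})$. By (3), however, $V_J=\Omega(K^{-1/2})$ whenever $|J|\le K$. Finally, $K=2n+O(1)$.

## VI. CONCLUSIONS AND FUTURE WORK

In this model, the harm done by independent cleavages accumulates only to a limited extent. Without net hostility, the guarantee against the worst single cleavage shrinks by at most the factor $0.5219\ldots$, and a severe loss has a single cause. Hostility toward out-groups allows several cleavages to silence the sender jointly, and $K(h)$ gives the exact number that may be needed.

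We have not determined the best threshold in Theorem 4.4, which lies in $[1/3,11/24]$. Unequal group sizes and type-dependent parameters also remain open.

## APPENDIX: PROOFS

### A. Proof of Lemma 3.2

It suffices to treat $V$, since $V_J$ is the case $w_j=0$ for $j\notin J$. Give the constraint $\mathbf E[gZ_{\bar\theta}]\ge0$ a multiplier $\mu_{\bar\theta}\ge0$, and put $\mu=\sum\mu_{\bar\theta}$ and $v=\sum\mu_{\bar\theta}\bar\theta$. For fixed $\mu$, the vector $v$ ranges over $[-\mu,\mu]^d$. The Lagrangian for $V/2$ is
$$\mathbf E\Big[g\Big((1+\mu)T-\mu h+\sum_jw_jv_j\theta_j\Big)\Big].$$
Maximizing over $g$ takes the positive part. Substituting $\tau=\mu/(1+\mu)$ and $a_j=-w_jv_j/(1+\mu)$ gives the objective in (2). The program is feasible and bounded, so linear programming duality gives equality and attainment. The last claim holds because $\mathbf E(T-\ell_a)=0$. ∎

### B. A Gaussian Comparison

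We use the inequality of [13], valid for all $a\in\mathbb R^d$:
$$\mathbf E|\ell_a|\le\beta\|a\|_2+(1-\beta)\|a\|_\infty.\tag{4}$$
We also need a lower bound on the tail.

**Lemma A.1.** Let $u>0$ and $W=\sum_jb_j\theta_j$, where $\sum_jb_j^2=1$ and $0\le b_j\le cu$. Then
$$2\mathbf E(|W|-u)_++(1-c)u\ \ge\ \beta+\frac\beta2(m-u)_+^2-\Lambda\sum_jb_j^3,$$
where $\Lambda=0.265$ if $\frac23\le u\le\frac43$, and $\Lambda=0.348$ otherwise.

*Proof.* Let $\psi(x)=(|x|-u)_+$ and $\gamma=\mathbf E\psi(G)=2\phi(u)-2u\bar\Phi(u)$. The function $L(u)=2\gamma+(1-c)u$ satisfies $L(m)=\beta$, $L'(m)=0$ and $L''=4\phi$. Since $4\phi\ge\beta$ on $[0,m]$, we get $L(u)\ge\beta+\frac\beta2(m-u)_+^2$. It remains to prove
$$2\big(\gamma-\mathbf E\psi(W)\big)\le\Lambda\sum_jb_j^3.\tag{5}$$

*Step 1: the Stein equation.* Define
$$N(x)=e^{x^2/2}\!\int_0^xe^{-v^2/2}dv=\sum_{k\ge0}\frac{x^{2k+1}}{(2k+1)!!},\qquad M(x)=\frac{\bar\Phi(x)}{\phi(x)}=\int_0^\infty e^{-xv-v^2/2}dv.$$
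Let $f$ be the odd function equal to $-\gamma N$ on $[0,u]$ and to $(u+\gamma)M-1$ on $[u,\infty)$. The two expressions agree at $u$ because $N+M=1/(2\phi)$. From $N'=xN+1$ and $M'=xM-1$ we obtain
$$f'(x)-xf(x)=\psi(x)-\gamma .$$
Hence $f$ is $C^1$, and $f''$ jumps by $+1$ at each of $\pm u$.

Away from $\pm u$, put $\nu=-f'''$. The series for $N$ shows that $\nu$ is positive, even and convex on $(-u,u)$. The integral for $M$ shows that $\nu$ is positive and convex on $(u,\infty)$. Let $\nu_0=\int_0^u\nu$ and $\nu_1=\int_u^\infty\nu$. Since $f''$ vanishes at $0$ and at infinity,
$$\nu_0+\nu_1=1,\qquad \nu_1=(u+\gamma)M''(u).$$

*Step 2: the error term.* Discard zero coefficients and let $W_j=W-b_j\theta_j$. Averaging over $\theta_j$ in the $j$th term gives
$$\gamma-\mathbf E\psi(W)=\mathbf E[Wf(W)-f'(W)]=\sum_jb_j^2\,\mathbf E\,e(W_j,b_j),$$
where
$$e(y,b)=\frac{f(y+b)-f(y-b)}{2b}-\frac{f'(y+b)+f'(y-b)}2 .$$
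Let $\Pi_{y,b}(x)=(1-(x-y)^2/b^2)_+$. Two integrations by parts give $e(y,b)=\frac b4I(y,b)$, with
$$I(y,b)=\int\Pi_{y,b}\,\nu\,dx-\Pi_{y,b}(u)-\Pi_{y,b}(-u).$$

*Step 3: bounding $I$.* Put $\mu=\max\{2c\nu_0,\nu_1\}$. We claim that $I\le\frac23\mu$ whenever $b\le cu$. By symmetry take $y\ge0$, so that the window $(y-b,y+b)$ lies to the right of $-u$. As $\nu$ increases on $[0,u)$,
$$\int_0^{(2c-1)u}\nu\le(2c-1)\nu_0.\tag{6}$$

Suppose first that the window does not contain $u$. If it lies in $(u,\infty)$, its $\nu$-mass is at most $\nu_1$. If it lies in $(-u,u)$, its mass is at most that of $(u-2cu,u)$, which is at most $2c\nu_0$ by (6). In both cases convexity makes $\nu(y+s)+\nu(y-s)$ nondecreasing in $s\in[0,b)$, while $1-s^2/b^2$ decreases and has mean $\frac23$. Chebyshev's integral inequality gives $I=\int\Pi_{y,b}\nu\le\frac23\mu$.

Suppose next that the window contains $u$, and let $p=\Pi_{y,b}(u)$. Then
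$$\Pi_{y,b}=(1-p)\,\Pi_{y,|u-y|}+\min\{\Pi_{y,b},p\},$$
with the first term absent if $y=u$. The previous case applies to $\Pi_{y,|u-y|}$. The second term is supported in $[-(2c-1)u,\infty)$, whose mass is at most $1+(2c-1)\nu_0$ by (6). Since $2c-1\le\frac43c$,
$$I\le(1-p)\tfrac23\mu+p(2c-1)\nu_0\le\tfrac23\mu .$$
Thus (5) holds with $\mu/3$ in place of $\Lambda$.

*Step 4: the constants.* For every $u$ we have $\mu/3\le2c/3<0.348$. In the formula for $\nu_1$, the factor $u+\gamma$ increases with $u$, and the factor $M''(u)=(1+u^2)M(u)-u$ decreases. To three decimals, their values are:

| $u$ | $2/3$ | $1$ | $4/3$ |
|---|---|---|---|
| $u+\gamma$ | 0.969 | 1.167 | 1.418 |
| $M''(u)$ | 0.475 | 0.311 | 0.211 |

Bounding each factor by its endpoint values on $[\frac23,1]$ and on $[1,\frac43]$ gives $0.24\le\nu_1\le0.68$. On these intervals, therefore, $\mu/3\le2c(0.76)/3<0.265$. ∎

### C. Proof of Proposition 4.2

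After permuting coordinates and changing their signs, assume $a_1\ge\dots\ge a_d\ge0$. For real $y$ and $|z|\le1$,
$$|T-y|+Tz\ge1+2(|y|-1)_+-|y-z| .$$
Indeed, if $|y|\le1$, the left side is $1-T(y-z)$. If $y>1$, it is $y-T(1-z)\ge y-1+z$, and this is the right side. The case $y<-1$ is symmetric.

Put $\Gamma(a)=2\mathbf E(|\ell_a|-1)_+$. Taking $y=\ell_a$ and $z=\ell_\kappa$ with $\|\kappa\|_1\le1$, we obtain
$$\mathbf E|T-\ell_a|\ge1+\Gamma(a)-\mathbf E|\ell_{a-\kappa}|-\rho\|\kappa\|_1.\tag{7}$$

Let $R=\ell_a-a_1\theta_1$ and $\omega(v)=\mathbf E|v+R|$. The function $\omega$ is even, convex and 1-Lipschitz. Since $|\ell_a|\ge\theta_1\ell_a$, which is distributed as $a_1+R$,
$$\Gamma(a)\ge2\mathbf E(a_1-1+R)_+=a_1-1+\omega(1-a_1).$$
For $\kappa=(\kappa_1,0,\dots,0)$ with $0\le\kappa_1\le1$, (7) now yields
$$\mathbf E|T-\ell_a|\ge a_1+\omega(1-a_1)-\omega(a_1-\kappa_1)-\rho\kappa_1.\tag{8}$$

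**Part (i).** If $a_1\ge c$, use (8) with $\kappa_1=c$. The claim follows from $\omega(1-a_1)\ge\omega(0)\ge\omega(a_1-c)-(a_1-c)$. If $\|a\|_1\le c$, use (7) with $\kappa=a$.

Otherwise, choose $t>0$ with $\sum_j(a_j-t)_+=c$, and set $a_j'=\min\{a_j,t\}$. By (7) with $\kappa=a-a'$, it suffices to show
$$\Gamma(a)+1-c\ge\mathbf E|\ell_{a'}|.\tag{9}$$
Let $k$ be the number of coefficients above $t$. Since $a_1<c$, we have $k\ge2$. Replace these coefficients by their average $t+c/k$, which is less than $c$. This leaves $a'$ unchanged. It does not increase $\Gamma$, which is convex and invariant under permutations. So it suffices to prove (9) after this replacement.

Normalize by setting
$$u=1/\|a\|_2,\qquad B=cu,\qquad b=u(t+c/k),\qquad s=ut,\qquad \sigma=u\|a'\|_2 .$$
Then $k(b-s)=B$, $kb^2\le1$ and $b\le\min\{B,1/\sqrt2\}$. Define
$$x=kb^2\cdot b+(1-kb^2)s=s+Bb^2 .$$
We have $\sum_j(ua_j)^3\le x\le b$, and hence $s\le x-Bx^2$.

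Next we bound $\sigma$. With $q(r)=r(b+x-rb^2)$,
$$1-\sigma^2=k(b^2-s^2)=B(b+s)=q(B).$$
The function $q$ is nondecreasing on $[0,B]$, because $Bb^2\le x\le b$. For $r=\min\{B,1/\sqrt2\}$,
$$q(r)-\big[1-(1-rx)^2\big]=r(b-x)\big(1-r(b+x)\big)\ge0 .$$
Therefore $\sigma\le1-rx$, and (4) gives
$$u\,\mathbf E|\ell_{a'}|\le\beta(1-rx)+(1-\beta)(x-Bx^2).$$
Lemma A.1, applied to $W=u\ell_a$, gives
$$u\big(\Gamma(a)+1-c\big)\ge\beta+\tfrac\beta2(m-u)_+^2-\Lambda x.$$
So (9) follows from
$$\tfrac\beta2(m-u)_+^2+\beta rx+(1-\beta)Bx^2\ \ge\ (1-\beta+\Lambda)\,x.\tag{10}$$
Here $1-\beta+\Lambda$ is below $0.468$ on $[\frac23,\frac43]$, and below $0.551$ everywhere. Also $r=B$ when $u\le\frac43$. We check (10) in four cases.

- **Case I: $u\ge\frac43$.** Then $\beta r\ge\frac43\beta c>0.555$.

- **Case II: $m\le u\le\frac43$.** Then $\beta r\ge\beta cm>0.490$.

- **Case III: $\frac23\le u\le m$.** Here $x\le cm<0.62$. Let $v=m-u$ and $\xi=c(\beta+(1-\beta)x)<0.482$. The left side of (10) equals $\frac\beta2v^2+(m-v)\xi x$. Completing the square in $v$ bounds this below by
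$$m\xi x-\frac{\xi^2x^2}{2\beta}\ge x(0.490+0.124x-0.146x)\ge0.476\,x .$$

- **Case IV: $u<\frac23$.** Here $\frac\beta2(m-u)^2>0.104$. Since $x\le B<0.348$,
$$(0.551-\beta B)x\le(0.551-\beta B)B\le\frac{0.551^2}{4\beta}<0.096 .$$

This proves (i).

**Part (ii).** Let $\rho\le\frac12$. The case $a=0$ is trivial.

If $a_1\ge\frac12$, take $\kappa_1=\min\{2a_1-1,1\}$ in (8). The two $\omega$ terms cancel, leaving at least $a_1-\frac12(2a_1-1)=\frac12$.

If $\frac13\le a_1\le\frac12$, take $\kappa_1=0$. As $\omega(1-a_1)\ge\omega(a_1)$, the bound is at least $a_1$.

If $0<a_1\le\frac13$, Lemma A.1 gives $\Gamma(a)+1-c\ge\beta\|a\|_2-0.348a_1$. Combining this with (4), and with (7) at $\kappa=0$, gives $\mathbf E|T-\ell_a|\ge c-0.551a_1>\frac13$. ∎

### D. Proof of Theorem 4.4

Suppose $V<\frac13$. By Lemma 3.2 and Proposition 4.2(ii), $\rho>\frac12$. We may assume $\mathbf E[T\theta_1]=\rho$. Encode the message as $Y=1$ for a clearance and $Y=-1$ for an accusation. The advantage of a believed strategy is then $\mathbf E[YT]$, and (1) reads
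$$\mathbf E[YT]\ge\sum_jw_j|\mathbf E[Y\theta_j]|.$$

Call a source *exceptional* if $T\ne\theta_1$. Let $\varepsilon(\theta)$ be the conditional probability of this event, so $\mathbf E\varepsilon=(1-\rho)/2$. Let $\theta^*$ be $\theta$ with every coordinate except the first reversed.

Fix $s\in[0,2\rho-1]$. We have $\mathbf E\max\{\varepsilon(\theta),\varepsilon(\theta^*)\}\le1-\rho\le(1-s)/2$. Interpolating between this maximum and $1$ gives a function $\zeta$ with
$$\varepsilon\le\zeta\le1,\qquad \zeta(\theta)=\zeta(\theta^*),\qquad \mathbf E\zeta=(1-s)/2 .$$
Send $Y=-\theta_1$ for every exceptional source, and for enough other sources that $\mathbf P(Y=-\theta_1\mid\theta)=\zeta(\theta)$. Otherwise send $Y=\theta_1$.

Then $\mathbf E[Y\mid\theta]=\theta_1(1-2\zeta)$. Hence $\mathbf E[Y\theta_1]=s$, and the symmetry of $\zeta$ gives $\mathbf E[Y\theta_j]=0$ for $j\ne1$. The error probability is $\mathbf E(\zeta-\varepsilon)$, so $\mathbf E[YT]=1-\rho+s$. The strategy is therefore believed whenever $1-\rho+s\ge w_1s$.

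Take the largest such $s$ in $[0,2\rho-1]$. It cannot be $2\rho-1$, since then $V\ge\rho>\frac12$. So $w_1>1$ and $s=(1-\rho)/(w_1-1)$. By Corollary 3.3,
$$V\ge\frac{(1-\rho)w_1}{w_1-1}\ge V_{\{1\}}\ge\min_jV_{\{j\}}\ge V.$$

For the last claim, let $T$ be the majority of five cleavages of strength $w$. Then $\rho=\frac38$, so every $V_{\{j\}}\ge\frac58$. With $a_j=\frac13$ we have $\mathbf E|T-\ell_a|=\frac{11}{24}$. Taking $\tau=1/(3w)$ in (2) gives $\limsup_{w\to\infty}V\le\frac{11}{24}$. ∎

### E. Proof of Theorem 5.1

All implied constants are absolute. Let $(\tau,a)$ attain (2) for $V$, and write
$$\ell=\ell_a,\qquad \eta=\tau h,\qquad \delta=\frac1{6n},\qquad D=\mathbf E(T-\eta-\ell)_+=\frac{(1-\tau)V}2 .$$
For a set $S$ of cleavages, put $\ell_S=\sum_{j\in S}a_j\theta_j$.

*Step 1: few coefficients are large.* Since $T-\eta\ge-2$, we have $\frac12\ge D\ge\frac12\mathbf E|\ell|-2$. Khintchine's inequality gives $\|a\|_2\le\sqrt3\,\mathbf E|\ell|<9$.

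Let $H=\{j:|a_j|>\delta\}$, and suppose $|H|\ge k=\lceil18n\rceil$. With probability at least $2^{-k-1}$, $k$ chosen terms from $H$ are negative and the sum of all other terms is nonpositive. Then $\ell\le-3$, so $V\ge2D\ge2^{-19n}$. For $C\ge19$ this is excluded, and so $|H|\le18n$.

*Step 2: $T$ is close to the sign of $\ell$.* On the event $\{T=1,\ \ell\le3\delta\}$ we have $T-\eta-\ell\ge1/(2n)$. Since $T$ is balanced and $\ell$ is symmetric,
$$2nD\ge\mathbf P(T=1,\ \ell\le3\delta)=\mathbf P(T=-1,\ \ell>3\delta)+\tfrac12\mathbf P(|\ell|\le3\delta).$$
Hence
$$\mathbf P(|\ell|\le3\delta)\le4nD,\qquad \mathbf P(T\ell\le0)\le6nD.\tag{11}$$

*Step 3: small coefficients rarely change the sign.* We use a reflection argument of a standard kind (see [16] for related inequalities). Let $R=\ell_S$ with $S$ disjoint from $H$, and let $y\ge0$. Reverse all signs after the first partial sum of $R$ that is at least $y/2$, counting the empty sum. This map preserves measure, and it sends the event $\{R\in[y,y+\delta]\}$ into $\{|R|\le2\delta\}$. By symmetry and Chebyshev's inequality, $\mathbf P(0\le R\le18)\ge\frac38$. Covering $[0,18]$ by $\lceil108n\rceil$ intervals of length $\delta$ gives
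$$\mathbf P(|R|\le2\delta)\ge\frac1{300n}.\tag{12}$$

Let $F=1$ if $\ell_H\ge0$, and $F=-1$ otherwise. Start a walk at $\ell_H$ and add the remaining terms of $\ell$ one at a time. If $F\ell\le0$, the walk visits $[-\delta,\delta]$. Given its history up to the first such visit, (12) shows that it ends in $[-3\delta,3\delta]$ with probability at least $1/(300n)$. So $\mathbf P(F\ell\le0)\le300n\,\mathbf P(|\ell|\le3\delta)$. With (11), this gives
$$\mathbf P(T\ne F)=O(n^2D).\tag{13}$$

*Step 4: the restricted game.* Let $J\subseteq H$ be the set of coordinates on which $F$ depends. Averaging over the other coordinates, Jensen's inequality gives
$$\mathbf E(F-\eta-\ell_J)_+\le\mathbf E(F-\eta-\ell)_+\le D+2\mathbf P(T\ne F)=O(n^2D).\tag{14}$$
Using (13) again, $\mathbf E(T-\eta-\ell_J)_+=O(n^2D)$. Lemma 3.2, with the same $\tau$ and with $a$ restricted to $J$, yields $V_J=O(n^2V)$.

*Step 5: the size of $J$.* Each value of $(\theta_j)_{j\in J}$ has probability at least $2^{-18n}$. If $C$ is large enough, (14) therefore gives, at every point,
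$$F-\eta-\ell_J\le(1-\tau)\,2^{18n}\,O(n^2V)<\frac{1-\tau}2 .$$
Thus $F-\ell_J<\bar h$, where $\bar h=\max\{h,\frac12\}<1$. In particular $F=1$ implies $\ell_J>0$. But $\mathbf P(F=1)\ge\frac12\ge\mathbf P(\ell_J>0)$, so $\ell_J$ never vanishes and $F=\operatorname{sign}\ell_J$. Together with (13), this proves the last assertion of the theorem.

Applying $F-\ell_J<\bar h$ at both $\theta$ and $-\theta$ gives
$$1-\bar h<|\ell_J|<1+\bar h.\tag{15}$$
Let $\mu=\min|\ell_J|$. Each $j\in J$ changes the sign of $\ell_J$ at some point, so $|a_j|\ge\mu$. Hence $\max|\ell_J|=\sum_{j\in J}|a_j|\ge|J|\mu$.

If $|J|$ is even, evaluate $\ell_J$ at a point where exactly half of its terms are positive. This gives $\mu\le\sum_{j\in J}(|a_j|-\mu)$, and so $\max|\ell_J|\ge(|J|+1)\mu$.

In either case, (15) shows that the smallest odd integer that is at least $|J|$ lies strictly below $(1+\bar h)/(1-\bar h)$. Therefore $|J|\le K(h)$. ∎
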